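\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\begin{center}
{\LARGE From Gaussian Denoising to Exponential Family Regression:\\[4pt] A Sharp Threshold for Black-Box Transfer}
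\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask when an algorithm for Gaussian denoising can be converted into a comparably accurate algorithm for exponential family regression. The natural parameter $\theta$ lies in $[-M,M]^n$, each coordinate is observed once, and the loss is Euclidean. Suppose that, at every noise level $\sigma\ge1$, the Gaussian algorithm errs by more than $\sigma(\epsilon+Lu)$ with probability at most $2e^{-u^2/2}$.

We attach to the family and to $M$ an index $\rho\in[0,1)$. If $L\rho<1$, then $O(\log n)$ calls to the algorithm give an estimator with error $O(\epsilon+1)$ and sub-Gaussian tails. The constants depend only on the family, $M$ and $L$, and no further structure is assumed on $\theta$. If $L\rho>1$, no procedure making $e^{o(n)}$ calls has such a guarantee.

The index vanishes exactly when the support of the sufficient statistic satisfies the M\"untz condition $\sum_y(1+|y|)^{-1}=\infty$. Among estimators with such tails and bounded $L$, all M\"untz families, including the Gaussian, Poisson and gamma families, have the same polynomial-time rates on every star-shaped subset of the cube with a known center. For every other family, including the Bernoulli family, this fails if learning parity with low noise is hard. For each $\beta\in(0,1)$ we construct star-shaped sets on which a polynomial-time Gaussian estimator has such tails and squared risk $O(n^\beta)$, while every polynomial-time estimator in the family has worst-case squared risk at least of order $n$. Under the same assumption, guarantees in expectation alone do not transfer even to the Poisson family.
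\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem Formulation}

Let $\nu$ be a $\sigma$-finite measure on $\R$ with at least two points in its support. Suppose that $A(\theta)=\log\int e^{\theta y}\nu(dy)$ is finite on an open interval containing $I=[-M,M]$. By a \emph{family} we mean the collection $\cP=(P_\theta)_{\theta\in I}$ with $\nu$-densities
\[
p_\theta(y)=\exp\{\theta y-A(\theta)\}.
\]
Each observation is identified with its sufficient statistic. Any compact interval inside the natural parameter space can be centered at zero by tilting $\nu$. The Gaussian family is $P_\theta=N(\theta,1)$.

We observe independent $Y_i\sim P_{\theta_i}$, $i=1,\dots,n$, and estimate $\theta\in I^n$ in the Euclidean norm. When $\theta$ belongs to a star-shaped set $K\subset I^n$, Li, Yi and Neykov \cite{LYN} proved that the minimax squared risk is of order $\epsilon^{*2}\wedge\operatorname{diam}(K)^2$, where $\epsilon^*$ solves a local entropy equation. The family enters their formula only through constants. With unlimited computation, every family is therefore as easy as the Gaussian one.

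Their polynomial-time estimator is more specialized. It reworks one Gaussian algorithm, for certain type-2 convex bodies, and requires $A''$ to be bounded on all of $\R$. They ask which other constraints admit efficient estimators. Part of that question is geometric and is already present for Gaussian noise. This paper addresses the part that concerns the family:
\begin{quote}
If a constraint admits an efficient and accurate estimator under Gaussian noise, must it admit one in the family $\cP$?
\end{quote}

Converting each $Y_i$ into an $N(\theta_i,\sigma^2)$ variable is generally impossible. For example, the law of any randomized function of one Bernoulli observation is affine in its success probability. We use a weaker conversion, which is exact at a current guess of $\theta$ and deteriorates as the guess moves away. Such a conversion is useful when the Gaussian algorithm has light error tails. Whether iterating it succeeds depends on a comparison between those tails and a single constant of the family.

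\subsection{Related Literature}

The entropy formula was obtained for Gaussian noise and convex sets in \cite{N23}, and for star-shaped sets in \cite{PN}. Efficient and nearly minimax Gaussian estimators are known for several classes of convex bodies \cite{N25,N26}. The closest work to ours is \cite{LYN}, which carries the entropy formula and the algorithm of \cite{N25} over to exponential families.

Classical reductions to Gaussian regression rely on smoothness. Examples are the asymptotic equivalence theorem of Grama and Nussbaum \cite{GN} and the binning and variance stabilization method of Brown, Cai and Zhou \cite{BCZ}. Both use the fact that many observations have nearly the same parameter, which we do not assume.

The idea of calling a Gaussian denoiser repeatedly on non-Gaussian data comes from imaging. It underlies plug-and-play methods \cite{VBW,RGE} and iterative variance stabilization \cite{AF}. Ryu et al.\ \cite{Ryu} prove convergence of plug-and-play iterations under a condition relating a Lipschitz constant of the denoiser to the conditioning of the data term. Our condition has a similar form. Our conclusion concerns the distance to the true parameter, and it comes with a matching impossibility result.

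Reductions between noise models are also studied in average-case complexity. Rejection kernels convert observations whose parameter takes two values \cite{MW,BBH}. Lou, Bresler and Pananjady \cite{LBP} treat a continuum of parameters for uniform, Erlang and Laplace location sources. These reductions are accurate in total variation. Kunisky \cite{Kun} compares exponential families for testing by low-degree polynomials. We know of no earlier characterization of the families to which Gaussian estimation algorithms transfer.

Several ingredients of our proofs are borrowed. Priors obtained by duality from an approximation problem are standard in functional estimation \cite{LNS,WY}. The complex analysis follows proofs of the M\"untz--Sz\'asz theorem \cite{Rudin,LK}. Hiding an error-corrected key in a statistical problem goes back to Decatur, Goldreich and Ron \cite{DGR}. We also use the observation of Applebaum et al.\ \cite{ACPS} that noisy parities can mask affine functions of their own secret.

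\subsection{Our Contributions}

All results concern $\theta\in I^n$. Constants may depend on the families, on $M$, and on the tail constant $L$ of Definition \ref{def:acc}.
\begin{itemize}
\item We locate the threshold for using a Gaussian denoiser as a black box (Theorem \ref{thm:main}). If $L\rho<1$, then $O(\log n)$ calls preserve its accuracy up to a constant, at each $\theta$ separately. If $L\rho>1$, then $e^{o(n)}$ calls do not suffice. We always have $\rho<1$, so denoisers with $L=1$ transfer to every family.
\item We show that $\rho=0$ exactly for M\"untz families (Proposition \ref{prop:index}). On a star-shaped set with a known center, an estimator with sub-Gaussian tails for any family then yields one for every M\"untz family (Theorem \ref{thm:equiv}).
\item Assuming that learning parity with low noise is hard, we show that every other family can be much harder than the Gaussian family, even when the constraint is given explicitly. The same construction shows that the tail condition cannot be dropped for the Poisson family (Theorem \ref{thm:lpn}).
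\end{itemize}

\subsection{Organization}

Section \ref{sec:theory} proves the threshold theorem. Section \ref{sec:eff} compares polynomial-time estimation across families. Section \ref{sec:ex} gives examples, and Section \ref{sec:disc} lists open questions. The longer proofs are in Appendix \ref{app}.

\subsection{Notations and Definitions}

We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector, and $G$ for a standard Gaussian vector. The map $\clip_b$ projects $\R$ onto $[-b,b]$. For a vector $\theta$, we let $P_\theta=\bigotimes_iP_{\theta_i}$. As in \cite{LYN}, $c(M)$ and $C(M)$ are the minimum and maximum of $A''$ on $I$. The R\'enyi divergence of order $\alpha>1$ is $D_\alpha(R\|Q)=(\alpha-1)^{-1}\log\E_Q(dR/dQ)^\alpha$. A set $K$ is star-shaped with center $o$ if it contains the segment from $o$ to each of its points.

\begin{definition}[Accuracy]\label{def:acc}
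An estimator $\hat\theta$ for $\cP$ is \emph{$(\epsilon,L)$-accurate} at $\theta$ if
\[
\PP_\theta\big(\|\hat\theta-\theta\|>\epsilon+Lu\big)\le2e^{-u^2/2}\qquad\text{for all }u\ge0.
\]
A \emph{denoiser} is a collection $f=(f_\sigma)_{\sigma\ge1}$ of possibly randomized maps $\R^n\to\R^n$. It is $(\epsilon,L)$-accurate at $\theta$ if
\[
\PP\big(\|f_\sigma(\theta+\sigma G)-\theta\|>\sigma(\epsilon+Lu)\big)\le2e^{-u^2/2}\qquad\text{for all }u\ge0,\ \sigma\ge1.
\]
Accuracy on a set means accuracy at each of its points.
\end{definition}

An $(\epsilon,L)$-accurate estimator has squared risk at most $2\epsilon^2+8L^2$. The minimax estimator of \cite{LYN} satisfies a tail bound of this form, with $\epsilon$ of order $\epsilon^*$ and $L$ constant, as the proof of their upper bound shows.

Accurate denoisers arise in two common ways. If every $f_\sigma$ is $L$-Lipschitz and has mean error at most $\sigma\epsilon$ at $\theta$, then Gaussian concentration gives $(\epsilon,L)$-accuracy. Alternatively, let $\hat\theta$ be $(\epsilon,L)$-accurate for the Gaussian family on a star-shaped set with center $o$. Then the denoiser
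\begin{equation}\label{eq:rescale}
f_\sigma(z)=o+\sigma\big(\hat\theta(o+(z-o)/\sigma)-o\big)
\end{equation}
is $(\epsilon,L)$-accurate on that set.

\begin{definition}[Black-box procedure]
A \emph{black-box procedure with $N$ calls} is a randomized estimator that receives $Y$ and evaluates $f_\sigma(z)$ at no more than $N$ adaptively chosen pairs $(\sigma,z)$. It has no other access to $f$ or to the constraint.
\end{definition}

\begin{definition}[Nonlinearity index]\label{def:rho}
A bounded measurable function $g:I\times\R\to\R$ is an \emph{$r$-linearizer} for $\cP$ if
\[
\big|\E_\theta\,g(t,Y)-(\theta-t)\big|\le r|\theta-t|\qquad\text{for all }t,\theta\in I.
\]
The \emph{index} $\rho$ is the infimum of the numbers $r$ for which an $r$-linearizer exists.
\end{definition}

Thus $\rho$ is the smallest relative bias with which one observation can estimate the error of a guess $t$.

\begin{definition}[M\"untz family]
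We call $\cP$ a \emph{M\"untz family} if
\[
\sum_{y\in\supp\nu}\frac1{1+|y|}=\infty.
\]
\end{definition}

The condition holds whenever the support is uncountable, and it holds for the Poisson and negative binomial families. It fails for the Bernoulli and binomial families.

In upper bounds we follow the usual convention for statistical reductions and use real arithmetic. Evaluating a fixed function of one or two real variables, or drawing from a one-dimensional member of a family, counts as one scalar operation. The hardness result of Section \ref{sec:sep} involves only discrete data and is stated for ordinary randomized algorithms. There, algorithms may use advice of polynomial length depending on $n$.

\section{Theoretical Results}\label{sec:theory}

\subsection{The Nonlinearity Index}

For a bounded measurable $h:\R\to\R$, put $H(\theta)=\E_\theta h(Y)$. Its secant slope at $t$ is the continuous function
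\[
S_th(\theta)=\frac{H(\theta)-H(t)}{\theta-t},\qquad S_th(t)=H'(t).
\]
Below, $\|\cdot\|_\infty$ is the supremum norm.

\begin{proposition}\label{prop:index}
\begin{enumerate}
\item[(a)] For every family,
\[
\rho=\sup_{t\in I}\,\inf_h\|S_th-1\|_\infty\le\frac{C(M)-c(M)}{C(M)+c(M)}<1.
\]
\item[(b)] If $\cP$ is a M\"untz family, then $\rho=0$.
\item[(c)] Otherwise $\rho>0$. In that case, for every $M'\in(0,M]$ there are probability measures $\pi_0,\pi_1$ on $[-M',M']$ with different means such that $\int P_\theta\,\pi_0(d\theta)=\int P_\theta\,\pi_1(d\theta)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:index}.

\subsection{Lower Bound}

Dualizing part (a) gives a function of the parameter that is correlated with the parameter but is almost invisible in the data.

\begin{lemma}\label{lem:prior}
Let $0<r<\rho$ and $\omega>0$. There are $t\in I$, a probability measure $\pi$ on $I$, a bounded function $a$ on $I$, and $\gamma>0$ such that, for $\vartheta\sim\pi$ and $Y\sim P_\vartheta$,
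\begin{align}
&\E(\vartheta-t)^2=\gamma,\qquad \E\Var(\vartheta\mid Y)>\gamma/2,\label{eq:prior1}\\
&\E[a(\vartheta)(\vartheta-t)]>r\max\Big\{\gamma,\sqrt{\gamma\,\E a(\vartheta)^2}\Big\},\label{eq:prior2}\\
&\E\big(\E[a(\vartheta)\mid Y]\big)^2<\omega^2\gamma^2.\label{eq:prior3}
\end{align}
If $\nu$ has finite support, one can also arrange that $\E[a(\vartheta)\mid Y]=0$.
\end{lemma}

We use the lemma to build a denoiser that responds only to inputs correlated with the vector $(a(\theta_i))_i$. Gaussian observations of $\theta$ have this correlation, and inputs computed from $Y$ do not.

\begin{theorem}\label{thm:lower}
Suppose that $L\rho>1$, and let $\omega>0$. There are $c_1,c_2>0$ such that the following holds for all large $n$ and all $\epsilon\ge\omega c_1\sqrt n$. For every black-box procedure with at most $e^{c_2\epsilon^2}/4$ calls, there are a segment $K\subset I^n$, a point $\theta\in K$, and a denoiser $f$ such that
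\begin{enumerate}
\item[(i)] every $f_\sigma$ is $L$-Lipschitz, and $f$ is $(\epsilon,L)$-accurate on $K$;
\item[(ii)] the output satisfies $\PP_\theta(\|\hat\theta-\theta\|\ge c_1\sqrt n)\ge1/2$.
\end{enumerate}
If $\nu$ has finite support, the same holds for every $\epsilon>0$.
\end{theorem}

For a Bernoulli family with $L\rho>1$ we may take $\epsilon=\log n$. Polynomially many calls then leave a squared error of order $n$, although the denoiser has squared risk $O(\log^2n)$ at unit noise. The proofs are in Appendices \ref{app:prior} and \ref{app:lower}.

\subsection{Upper Bound}

We allow the given algorithm to be designed for an arbitrary family $\cQ=(Q_\tau)_{\tau\in I}$, since Section \ref{sec:eff} needs this generality. Let $B$ be its log-partition function, and put $V=\max_IB''$. Fix $o\in I^n$. We are given possibly randomized maps $F_\sigma$ such that, at the true $\theta$,
\begin{equation}\label{eq:oracle}
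\PP\big(\|F_\sigma(Z)-\theta\|>\sigma(\epsilon+Lu)\big)\le2e^{-u^2/2}
\quad\text{when }Z\sim Q_{o+(\theta-o)/\sigma},
\end{equation}
for all $\sigma\ge1$ and $u\ge0$. A Gaussian denoiser corresponds to $V=1$, $o=0$ and $F_\sigma(z)=f_\sigma(\sigma z)$.

\subsubsection{The Algorithm}

The algorithm uses a linearizer $g$ and two large constants $b$ and $\sigma_*$. Define the truncated score
\[
\psi_\tau(z)=\clip_b(z)-\int\clip_b\,dQ_\tau,
\]
so that $|\psi_\tau|\le2b$. We require $e_*:=4b\|g\|_\infty/\sigma_*<1$.

\begin{algorithm}[ht]
\caption{Transfer of an estimator}\label{alg}
\KwIn{Observations $Y_1,\dots,Y_n$, the point $o$, the maps $F_\sigma$, and a number of rounds $J$}
Draw independent labels $\ell_1,\dots,\ell_n$ with $\PP(\ell_i=k)=\frac1{2(k+1)^2}$ for $0\le k<J$, and $\ell_i=\infty$ otherwise\;
$t^{J-1}\gets0$\;
\For{$k=J-1,J-2,\dots,0$}{
$\sigma_k\gets\sigma_*(k+1)^2$ and $\tau^k\gets o+(t^k-o)/\sigma_k$\;
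Independently for each $i$, draw $Z^k_i$ from
$\big[1+\one_{\{\ell_i=k\}}\frac2{\sigma_*}\,g(t_i^k,Y_i)\,\psi_{\tau_i^k}(z)\big]\,Q_{\tau_i^k}(dz)$\;
$t^{k-1}\gets$ the projection of $F_{\sigma_k}(Z^k)$ onto $I^n$\;
}
\Return $\hat\theta=t^{-1}$\;
\end{algorithm}

In each round, most coordinates are simulated from the current guess. Those whose label matches the round are tilted slightly by their observation. The bracket has mean one and lies in $[0,2]$, so rejection sampling needs two draws on average. The expected number of scalar operations is $O(nJ)$.

\subsubsection{Preliminary Lemmas}

The guess depends on the data, which could make later rounds hard to analyze. Each observation acts in at most one round, however, and this gives an exact formula. Put $m(t,\theta)=\E_\theta g(t,Y)$. Let $\mathcal F_k$ be generated by $Z^j$ for $j>k$ and $t^j$ for $j\ge k$. It does not include $Y$ or the labels.

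\begin{lemma}\label{lem:law}
Conditionally on $\mathcal F_k$, the coordinates of $Z^k$ are independent, and $Z_i^k$ has law $(1+\delta_i'\psi_{\tau_i^k})\,Q_{\tau_i^k}$, where
\[
\delta_i'=\frac{m(t_i^k,\theta_i)}{\sigma_k(1+e_i)}
\]
for some $\mathcal F_k$-measurable $e_i$ with $|e_i|\le e_*$.
\end{lemma}

The next lemma compares a law of this form with a member of $\cQ$.

\begin{lemma}\label{lem:renyi}
For every $\alpha>1$ and $\zeta>0$ there are $b,\delta_0>0$ with the following property. Suppose that $\tau,\tau+\delta\in I$, that $|\delta|\le\delta_0$, and that $|\delta'-\delta|\le r'|\delta|$ for some $r'\in[0,1]$. Then
\[
D_\alpha\big((1+\delta'\psi_\tau)Q_\tau\,\big\|\,Q_{\tau+\delta}\big)\le\frac\alpha2\big(r'\sqrt V+\zeta\big)^2\delta^2.
\]
\end{lemma}

Both proofs are in Appendix \ref{app:lemmas}.

\subsubsection{Performance Analysis}

\begin{theorem}\label{thm:upper}
Suppose that $L\rho\sqrt V<1$. There is a constant $C$, depending only on $\cP,\cQ,M$ and $L$, such that Algorithm \ref{alg} can be run with $J\le C\log(2n)$ and with the following guarantee. For every $\theta\in I^n$ and $\epsilon\ge0$ satisfying \eqref{eq:oracle}, the output is $(C\epsilon,C)$-accurate at $\theta$. The algorithm does not need to know $\epsilon$.
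\end{theorem}

\begin{proof}
Choose $r>\rho$, $\zeta>0$ and $\alpha>1$ such that $r+\zeta\le1$ and
\[
q:=L\sqrt\alpha\,\kappa<1,\qquad\text{where }\kappa:=(r+\zeta)\sqrt V+\zeta.
\]
Take an $r$-linearizer $g$, and take $b,\delta_0$ from Lemma \ref{lem:renyi}. Then choose $\sigma_*\ge1$ so large that $e_*<1$, $(r+e_*)/(1-e_*)\le r+\zeta$ and $2M/\sigma_*\le\delta_0$.

Write $d_k=\|t^k-\theta\|$, and condition on $\mathcal F_k$. With $\delta_i=(\theta_i-t_i^k)/\sigma_k$ we have $\tau^k_i+\delta_i=o_i+(\theta_i-o_i)/\sigma_k$. Lemma \ref{lem:law} and Definition \ref{def:rho} give
\[
|\delta_i'-\delta_i|\le\frac{r+e_*}{1-e_*}|\delta_i|\le(r+\zeta)|\delta_i|.
\]
Let $R$ be the conditional law of $Z^k$, and let $Q=Q_{o+(\theta-o)/\sigma_k}$. Both are product measures, so Lemma \ref{lem:renyi} yields
\[
D_\alpha(R\|Q)\le\frac{\alpha\kappa^2d_k^2}{2\sigma_k^2}.
\]
H\"older's inequality gives $R(E)\le\big(e^{D_\alpha(R\|Q)}Q(E)\big)^{(\alpha-1)/\alpha}$ for every event $E$. This remains true if $E$ also involves the internal randomness of $F_{\sigma_k}$. Apply it to the event in \eqref{eq:oracle} with $u=\sqrt\alpha\,\kappa d_k/\sigma_k+w$, where $w\ge0$. Projection onto $I^n$ does not increase the error, so
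\[
\PP\big(d_{k-1}>qd_k+\sigma_k\epsilon+L\sigma_kw\mid\mathcal F_k\big)\le2e^{-c_0w^2},\qquad c_0=\frac{\alpha-1}{2\alpha}.
\]
Put $W_k=(d_{k-1}-qd_k-\sigma_k\epsilon)_+/(L\sigma_k)$. Integrating the tail bound gives $\E e^{c_0W_k^2/3}\le2$.

Let $S=\sum_{k\ge0}q^k\sigma_k<\infty$ and $W=S^{-1}\sum_{k<J}q^k\sigma_kW_k$. By convexity, $\E e^{c_0W^2/3}\le2$. Take the smallest $J\ge1$ with $q^JM\sqrt n\le1$. Iterating the recursion from $d_{J-1}\le M\sqrt n$ gives
\[
\|\hat\theta-\theta\|\le1+S\epsilon+SLW.
\]
By Markov's inequality, this exceeds $1+S\epsilon+SL\sqrt{3/(2c_0)}\,u$ with probability at most $2e^{-u^2/2}$. The required bound is trivial for $u\le1$, so the additive $1$ can be absorbed into $Cu$.
\end{proof}

\begin{remark*}
The proof uses only the independence of the observations and the existence of a linearizer. If the $Y_i$ are bounded by a known constant and $\theta_i=\E Y_i$, then $g(t,y)=y-t$, truncated outside the range of the data, has $r=0$. In that setting every $L$ is allowed, even when the laws of the $Y_i$ are unknown. The obstruction for Bernoulli data therefore comes from the logistic link.
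\end{remark*}

\subsection{The Threshold}

\begin{theorem}\label{thm:main}
Fix a family $\cP$ on $[-M,M]$ with index $\rho$, and fix $L>0$.
\begin{enumerate}
\item[(a)] If $L\rho<1$, there are a constant $C$ and a black-box procedure with at most $C\log(2n)$ calls that has the following property. For every $\theta\in[-M,M]^n$, every $\epsilon\ge0$ and every denoiser that is $(\epsilon,L)$-accurate at $\theta$, the output is $(C\epsilon,C)$-accurate at $\theta$.
\item[(b)] If $L\rho>1$, no sequence of black-box procedures with $e^{o(n)}$ calls has this property, for any constant $C$. This remains true if the denoisers are required to be $L$-Lipschitz.
\end{enumerate}
In particular, the conclusion of (a) holds for every $L$ if and only if $\cP$ is a M\"untz family.
\end{theorem}

\begin{proof}
Part (a) is Theorem \ref{thm:upper} with $\cQ$ Gaussian. For (b), apply Theorem \ref{thm:lower} with $\omega=1/(2C)$ and $\epsilon=\omega c_1\sqrt n$. Then $C\epsilon=c_1\sqrt n/2$, so a $(C\epsilon,C)$-accurate output would have error at least $c_1\sqrt n$ with probability tending to zero. This contradicts (ii). The last sentence follows from Proposition \ref{prop:index}.
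\end{proof}

\section{Efficient Estimation}\label{sec:eff}

\subsection{Equivalence of M\"untz Families}

\begin{theorem}\label{thm:equiv}
Let $\cP$ be a M\"untz family, let $\cQ$ be any family, and let $L>0$. There is a constant $C=C(\cP,\cQ,M,L)$ with the following property. Let $K\subset I^n$ be star-shaped with a known center, and let $\tilde\theta$ be $(\epsilon,L)$-accurate on $K$ for $\cQ$. Then some estimator for $\cP$ is $(C\epsilon,C)$-accurate on $K$. It calls $\tilde\theta$ at most $C\log(2n)$ times and uses at most $Cn\log(2n)$ further scalar operations in expectation.
\end{theorem}

\begin{proof}
Let $o$ be the center, and put $F_\sigma(z)=o+\sigma(\tilde\theta(z)-o)$. If $\theta\in K$, then $o+(\theta-o)/\sigma\in K$, so \eqref{eq:oracle} holds. Theorem \ref{thm:upper} applies because $\rho=0$.
\end{proof}

When both families are M\"untz, the theorem applies in both directions. For estimators with bounded $L$, an efficient algorithm for one of them gives an efficient algorithm for the other with the same rate. Likewise, a computational lower bound for such estimators under Gaussian noise implies one in every family.

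\subsection{Separation for the Remaining Families}\label{sec:sep}

Theorem \ref{thm:lower} hides the constraint from the estimator. We now give the estimator a complete description of the constraint and limit only its running time. We use a standard cryptographic assumption; see \cite{Piet} for background.

\begin{assumption}[Learning parity with low noise]\label{ass:lpn}
There is $\gamma_0>0$ with the following property. Let $x$ be uniform on $\F_2^k$. Consider polynomially many independent samples $(v,\ip vx+e)$, where $v$ is uniform on $\F_2^k$ and $e$ is an independent Bernoulli$(k^{-\gamma_0})$ bit. Every polynomial-time algorithm with polynomial advice recovers $x$ from these samples with probability $o(1)$.
\end{assumption}

\begin{theorem}\label{thm:lpn}
Suppose that Assumption \ref{ass:lpn} holds, and fix $\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\cP$ be a family that is not M\"untz. There are constants $C,c>0$ and star-shaped sets $K_{\mathsf a}\subset I^n$ with center $0$, indexed by binary strings $\mathsf a$ of length polynomial in $n$, such that:
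\begin{enumerate}
\item[(i)] One polynomial-time algorithm, given $\mathsf a$ and Gaussian data, is $(Cn^{\beta/2},C)$-accurate on $K_{\mathsf a}$ for every $\mathsf a$.
\item[(ii)] For every polynomial-time algorithm $\hat\theta(\mathsf a,Y)$ and all large $n$, there are $\mathsf a$ and $\theta\in K_{\mathsf a}$ such that $\PP(\|\hat\theta-\theta\|\ge c\sqrt n)\ge1/2$ when $Y\sim P_\theta$.
\end{enumerate}
\item[(b)] For the Poisson family, the same holds with $C=n^{o(1)}$ and $c=n^{-o(1)}$.
\end{enumerate}
\end{theorem}

Each $K_{\mathsf a}$ is a union of at most $2^{\lceil n^\beta\rceil}$ segments, so its minimax squared risk is $O(n^\beta)$ in every family by \cite{LYN}. The gap in (ii) is therefore purely computational. In (b), the Gaussian algorithm has squared risk $n^{\beta+o(1)}$, whereas efficient Poisson estimators have worst-case squared risk at least $n^{1-o(1)}$. Thus Theorem \ref{thm:equiv} has no analogue for risk bounds alone.

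The segments are indexed by keys, and each key is written into the block averages of $\theta$. Gaussian data reveal these averages. Within a block, the coordinates are scrambled by random parities of the key, using two priors that the family cannot distinguish. Appendix \ref{app:lpn} gives the proof.

\section{Example}\label{sec:ex}

Throughout this section $\theta\in I^n$.

\subsection{Convex Penalties}

Let $\phi$ be a closed proper convex function, and let $f_\sigma(z)$ minimize $\frac12\|z-t\|^2+\sigma\phi(t)$ over $t$. This map is $1$-Lipschitz, and $f_\sigma(\theta+\sigma s)=\theta$ for every $s\in\partial\phi(\theta)$. We obtain the known bound \cite{OH}
\[
\|f_\sigma(\theta+\sigma G)-\theta\|\le\sigma\dist(G,\partial\phi(\theta)).
\]
Hence $L=1$, and Theorem \ref{thm:main} applies to every family. With $O(\log n)$ proximal steps it gives
\begin{equation}\label{eq:prox}
\E_\theta\|\hat\theta-\theta\|^2\le C\big(1+\E\dist^2(G,\partial\phi(\theta))\big).
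\end{equation}
The right side involves only Gaussian noise, even when the observations have exponential tails. If $\phi$ is the indicator of a convex set, the expectation is the statistical dimension of its tangent cone at $\theta$, so the bound adapts to $\theta$.

For $s$-sparse $\theta$, take $\phi=\lambda\|\cdot\|_1$ with $\lambda^2=2\log(en/s)$. The expectation in \eqref{eq:prox} is at most $s(1+\lambda^2)+2ne^{-\lambda^2/2}$. This gives squared risk $O(s\log(en/s))$ in nearly linear time.

\subsection{Rank Constraints}

Let $K$ be a closed cone, and let $f_\sigma(z)$ be a nearest point of $K$. For $\theta\in K$, the error $v$ satisfies $\|v\|^2\le2\sigma\ip Gv$. The denoiser is therefore $(\epsilon,2)$-accurate on $K$, with
\[
\epsilon=2\,\E\sup\{\ip Gv:v\in K-K,\ \|v\|\le1\}.
\]
For $n_1\times n_2$ matrices of rank at most $s$, we have $\epsilon\le2\sqrt{2s}(\sqrt{n_1}+\sqrt{n_2})$. In every M\"untz family, $O(\log n)$ truncated singular value decompositions then estimate the matrix of natural parameters with squared risk $O(s(n_1+n_2))$.

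\subsection{Estimators Based on Kolmogorov Widths}

Let $K\subset I^n$ be closed, convex and origin-symmetric. Suppose we have a matrix $0\preceq X\preceq\mathrm{Id}$ such that, for some $\epsilon>0$ and $\chi\in(0,1)$,
\[
\operatorname{tr}(\mathrm{Id}-X)\le\epsilon^2,\qquad v^\top Xv\le\chi^2\epsilon^2\quad\text{for all }v\in2K\text{ with }\|v\|\le\epsilon.
\]
The width relaxation in \cite{N25,LYN} computes matrices of this kind for certain type-2 bodies.

Put $W=(\mathrm{Id}-X)^{1/2}$ and $L=(1-\chi^2)^{-1/2}$. By scaling, $\|v\|\le L\|Wv\|$ whenever $v\in2K$ and $\|v\|\ge\epsilon$. For $Z=\theta+G$ with $\theta\in K$, let $\tilde\theta$ minimize $\|W(Z-t)\|$ over $t\in K$. Since $W\tilde\theta$ is the projection of $WZ$ onto $WK$, we have $\|W(\tilde\theta-\theta)\|\le\|WG\|$. Hence $\|\tilde\theta-\theta\|\le\epsilon+L\|WG\|$, and $\tilde\theta$ is $((1+L)\epsilon,L)$-accurate on $K$.

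By \eqref{eq:rescale} and Theorem \ref{thm:main}, this estimator transfers whenever $\chi^2+\rho^2<1$. No global bound on $A''$ is needed, so the Poisson and gamma families are included.

\subsection{Bernoulli and Binomial Regression}

In the Bernoulli family, $S_th$ is a multiple of the secant slope $(A'(\theta)-A'(t))/(\theta-t)$. Let $s^+(t)$ and $s^-(t)$ be the largest and smallest values of this slope over $\theta\in I$. Proposition \ref{prop:index} gives
\[
\rho=\max_{t\in I}\frac{s^+(t)-s^-(t)}{s^+(t)+s^-(t)}.
\]
We have $s^-(-M)\le e^{-M}$ and $s^+(-M)\ge(1/2-e^{-M})/M$, so $\rho\to1$ as $M\to\infty$. Thus $L=1$ is the largest tail constant that transfers to logistic regression for every $M$.

With $N$ trials per coordinate, $H$ ranges over all polynomials of degree at most $N$ in the success probability. Polynomials approximate the logit in $C^1$ on compact subintervals of $(0,1)$, so $\rho\to0$ as $N\to\infty$. For fixed $L$ and $M$, a constant number of trials restores the transfer.

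\section{Discussion}\label{sec:disc}

Inside a box, the minimax rate over a star-shaped set does not depend on the family. For M\"untz families, the rates attainable by efficient estimators with sub-Gaussian tails do not depend on it either. For the other families, the nonlinearity of the link can hide information that a Gaussian algorithm needs. The index $\rho$ measures this effect exactly for black-box procedures.

\subsection{Future Work}

The boundary case $L\rho=1$ remains open. We have not optimized the constant in Theorem \ref{thm:upper}, and it depends on $M$, so the problem of removing the box raised in \cite{LYN} is not addressed here.

The explicit sets in Theorem \ref{thm:lpn} are not convex, and their tail constant need not be close to $1/\rho$. We do not know whether a separation of that kind holds for explicit convex sets, or for every $L>1/\rho$ under a standard hardness assumption.

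\appendix

\section{Deferred Proofs}\label{app}

\subsection{Proofs of Section \ref{sec:theory}}

\subsubsection{Proof of Proposition \ref{prop:index}}\label{app:index}

\begin{proof}
\textbf{Part (a).} If $g$ is an $r$-linearizer, then $\E_tg(t,Y)=0$. Hence $h=g(t,\cdot)$ satisfies $\|S_th-1\|_\infty\le r$.

Conversely, let $r$ exceed the supremum in (a). For each $t$, choose $h$ with $\|S_th-1\|_\infty<r$. The function
\begin{equation}\label{eq:secant}
S_th(\theta)=\int_0^1H'(t+s(\theta-t))\,ds
\end{equation}
is jointly continuous in $(t,\theta)$, so the same $h$ works in a neighborhood of $t$. By compactness, we can partition $I$ into finitely many intervals with one such $h$ for each. Setting $g(t,y)=h(y)-H(t)$ on the corresponding interval gives an $r$-linearizer.

For the upper bound, take $h=2\clip_b/(C(M)+c(M))$. As $b\to\infty$, the derivative $H'(\theta)=\operatorname{Cov}_\theta(h(Y),Y)$ converges uniformly on $I$ to $2A''(\theta)/(C(M)+c(M))$. Now use \eqref{eq:secant}.

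\textbf{Part (b).} By \eqref{eq:secant}, it suffices to show that the constant $1$ is a uniform limit of functions $H'$. By the Hahn--Banach theorem, we must show that $\lambda(I)=0$ for every finite signed measure $\lambda$ on $I$ that annihilates all $H'$. Define the entire function
\[
F(z)=\int_I(z-A'(\theta))\,e^{\theta z-A(\theta)}\,\lambda(d\theta).
\]
We have $\int hF\,d\nu=\int H'\,d\lambda=0$ for every bounded $h$, so $F$ vanishes on $\supp\nu$. Also $|F(z)|\le C(1+|z|)e^{M|\operatorname{Re}z|}$.

If the support has a finite accumulation point, then $F\equiv0$. Otherwise, after a reflection if necessary, $\sum1/y$ diverges over the support points $y\ge1$. The function $F(z)e^{-Mz}/(1+z)$ is bounded and analytic in the right half-plane. The zeros of a nonzero function of this kind satisfy the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$. So again $F\equiv0$.

Differentiating $F$ at $z=0$ shows that the functional $\phi\mapsto\int(\phi e^{-A})'\,d\lambda$ vanishes on polynomials. It therefore vanishes on $C^1(I)$. Taking $\phi(\theta)=\theta e^{A(\theta)}$ gives $\lambda(I)=0$.

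\textbf{Part (c).} Here the support $\mathcal Y$ has no finite accumulation point, so each of its points is an atom. Fix $y_0\in\mathcal Y$. Choose a finite set $\mathcal Y_0\subset\mathcal Y$ containing $y_0$, and containing $0$ if $0\in\mathcal Y$, such that $\sum_{y\in\mathcal Y\setminus\mathcal Y_0}1/|y|<M'/12$. Let $\phi$ be a smooth probability density supported in $[-M'/4,M'/4]$, and put
\[
F(z)=\Big(\int e^{\theta z}\phi(\theta)\,d\theta\Big)(z-y_0)\prod_{y\in\mathcal Y_0\setminus\{y_0\}}(z-y)^2\prod_{y\in\mathcal Y\setminus\mathcal Y_0}\Big[\Big(1-\frac zy\Big)\frac{\sinh(2z/y)}{2z/y}\Big]^2.
\]
The last product converges locally uniformly. Its factor at $y$ has modulus at most $e^{6|z|/|y|}$, so $F$ is entire of exponential type less than $M'$.

On the imaginary axis, each of these factors has modulus $(1+x^2/4)(\sin x/x)^2$ for some real $x$. This is at most one. For $|x|\ge2$ that is immediate, and for $|x|<2$ it follows from $|\sin x/x|\le1-x^2/8$. Since $\phi$ is smooth, $F$ decreases faster than every power on the imaginary axis. By the Paley--Wiener theorem \cite[Theorem 19.3]{Rudin},
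\[
F(z)=\int_{-M'}^{M'}e^{\theta z}w(\theta)\,d\theta
\]
for a bounded function $w$, which is real because $F$ is real on $\R$.

By construction, $F$ vanishes on $\mathcal Y$, and $F'$ vanishes at every point of $\mathcal Y$ except $y_0$. The signed measure $\lambda(d\theta)=e^{A(\theta)}w(\theta)\,d\theta$ therefore satisfies
\[
\int p_\theta(y)\,\lambda(d\theta)=F(y)=0\quad(y\in\mathcal Y),\qquad
\int\theta\,\lambda(d\theta)=\int F'\,d\nu=\nu(\{y_0\})F'(y_0)\ne0.
\]
Integrating the first identity against $\nu$ shows that $\lambda$ has total mass zero. Its normalized positive and negative parts are the required priors.

Finally, let $g$ be an $r$-linearizer. The two mixtures give $g(0,Y)$ the same expectation, so the means of the priors differ by at most $2Mr$. Hence $\rho>0$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:prior}}\label{app:prior}

\begin{proof}
By Proposition \ref{prop:index}(a), there is $t\in I$ for which the constant $1$ has distance greater than $r$ from the linear space $\mathcal S=\{S_th\}\subset C(I)$. We first find a signed measure $\lambda$, supported away from $t$, such that for all bounded $h$,
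\begin{equation}\label{eq:lambda}
|\lambda|(I)=1,\qquad\lambda(I)>r,\qquad\Big|\int S_th\,d\lambda\Big|\le\frac\omega2\|h\|_{L^2(P_t)}.
\end{equation}

The Hahn--Banach theorem gives a measure $\lambda_0$ that annihilates $\mathcal S$ and satisfies $|\lambda_0|(I)=1$ and $\lambda_0(I)>r$. For small $\delta>0$, move its mass in $(t-\delta,t+\delta)$ to one point of $I$ at distance $\delta$ from $t$. This preserves the total mass, and the new total variation lies in $(r,1]$. By \eqref{eq:secant}, the integral of $S_th$ changes by at most $\delta\sup_{|s-t|\le\delta}|H''(s)|$. For $s$ near $t$, the Cauchy--Schwarz inequality gives
\[
|H''(s)|\le\|h\|_{L^2(P_t)}\Big(\int\frac{(\partial_s^2p_s)^2}{p_t}\,d\nu\Big)^{1/2}\le C\|h\|_{L^2(P_t)},
\]
because $2s-t$ stays in a compact subset of the interior of the natural parameter space. Normalizing and taking $\delta$ small proves \eqref{eq:lambda}.

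If $\nu$ has finite support, we can instead make $\lambda$ annihilate $\mathcal S$ exactly. Take increasing finite sets $E_j\subset I\setminus\{t\}$ with dense union. Since $\mathcal S$ is finite-dimensional, the maximum modulus over $E_j$ is a norm on $\mathcal S$ for large $j$. Suppose that for every $j$ some $\phi_j\in\mathcal S$ satisfied $\max_{E_j}|\phi_j-1|\le r$. A subsequence would converge to an element of $\mathcal S$ within distance $r$ of $1$, which is impossible. So the distance exceeds $r$ on some $E_j$, and duality on that finite set gives $\lambda$.

For small $\gamma>0$, define
\[
\pi(d\theta)=\frac{\gamma\,|\lambda|(d\theta)}{(\theta-t)^2}+\pi_*\delta_t(d\theta),
\]
where $\delta_t$ is the point mass at $t$ and $\pi_*\ge1/2$ makes $\pi$ a probability measure. Put
\[
a(\theta)=\frac{d\lambda}{d|\lambda|}(\theta)\,(\theta-t)\quad(\theta\ne t),\qquad
a(t)=-\frac\gamma{\pi_*}\int\frac{\lambda(d\theta)}{\theta-t}.
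\]
Direct calculation gives
\begin{gather*}
\E(\vartheta-t)^2=\gamma,\qquad\E[a(\vartheta)(\vartheta-t)]=\gamma\lambda(I),\qquad\E a(\vartheta)^2=\gamma+O(\gamma^2),\\
\E[a(\vartheta)h(Y)]=\gamma\int S_th\,d\lambda.
\end{gather*}
Thus \eqref{eq:prior2} holds for small $\gamma$. Now take $h(Y)=\E[a(\vartheta)\mid Y]$. Since $\|h\|_{L^2(P_t)}^2\le2\,\E h(Y)^2$, the last identity and \eqref{eq:lambda} give \eqref{eq:prior3}. In the case of finite support they give $h(Y)=0$.

It remains to bound the posterior variance. Let $m_j(y)=\int p_\theta(y)(\theta-t)^{j-2}|\lambda|(d\theta)$. Then
\[
\frac1\gamma\,\E\big(\E[\vartheta-t\mid Y]\big)^2=\int\frac{\gamma\,m_1^2}{\pi_*p_t+\gamma m_0}\,d\nu.
\]
The integrand tends to zero with $\gamma$. It is at most $m_1^2/m_0\le m_2$, and $m_2$ integrates to one. By dominated convergence, the integral is less than $1/2$ for small $\gamma$, which proves \eqref{eq:prior1}.
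\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Note that $L>1$, since $\rho<1$. Put $R=4M+1$. Apply Lemma \ref{lem:prior} with $r=1/L$ and with $\omega/(6RL)$ in place of $\omega$, and set $c_1=\sqrt\gamma/2$.

Draw $\vartheta\sim\pi^{\otimes n}$ and $Y\sim P_\vartheta$. Write $v=\vartheta-t\one$ and $\mathbf a=(a(\vartheta_i))_i$. By the law of large numbers, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\|\mathbf a\|\|v\|\le L\ip{\mathbf a}v,\qquad\ip{\mathbf a}v\ge\gamma n/L,\qquad\|v\|^2\le2\gamma n.
\end{equation}

\textbf{The denoiser.} For $\vartheta$ satisfying \eqref{eq:good}, let $K$ be the segment from $t\one$ to $\vartheta$. Let $\Pi$ be the projection onto the centered ball of radius $R\sqrt n$. Define
\[
f_\sigma(z)=t\one+\sigma\,\Phi\Big(\frac{\ip{\mathbf a}{\Pi((z-t\one)/\sigma)}}{\ip{\mathbf a}v}\Big)v,\qquad
\Phi(x)=\min\Big\{1,\Big(x-\frac\epsilon{\|v\|}\Big)_+\Big\}.
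\]
This map is $L$-Lipschitz by \eqref{eq:good}.

If $z=\theta+\sigma G$ with $\theta\in K$, then $(z-t\one)/\sigma=sv+G$ for some $s\in[0,1]$. The error is always at most $\sigma\|v\|\le2\sigma M\sqrt n$, so accuracy needs to be checked only for $u\le2M\sqrt n$. For such $u$, the projection $\Pi$ moves $sv+G$ with probability at most $e^{-2M^2n}\le e^{-u^2/2}$. When it does not, the inequality $|\Phi(x)-s|\le|x-s|+\epsilon/\|v\|$ bounds the error by
\[
\sigma\Big(\epsilon+L\frac{|\ip{\mathbf a}G|}{\|\mathbf a\|}\Big).
\]
A standard normal variable exceeds $u$ in absolute value with probability at most $e^{-u^2/2}$. This proves (i).

\textbf{The procedure.} Consider the run in which every call is answered by $t\one$. Its queries and its output $\hat\theta^0$ depend only on $Y$ and the internal randomness. Conditionally on these, the $\vartheta_i$ are independent.

Set $\tau=(\epsilon/L)\sqrt{\gamma n/8}$. By \eqref{eq:prior3}, with probability $1-o(1)$,
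\[
R\sqrt n\,\big\|\E[\mathbf a\mid Y]\big\|\le\frac{\omega\gamma n}{6L}\le\tau.
\]
The second inequality uses $\epsilon\ge\omega c_1\sqrt n$. In the case of finite support the left side is zero, and no condition on $\epsilon$ is needed.

For a query $(\sigma,z)$, let $w=\Pi((z-t\one)/\sigma)$. On the event just described, Hoeffding's inequality bounds the conditional probability that $\ip{\mathbf a}w>2\tau$ by
\[
\exp\Big(-\frac{\tau^2}{2\|a\|_\infty^2R^2n}\Big)=e^{-c_2\epsilon^2},\qquad c_2:=\frac\gamma{16L^2R^2\|a\|_\infty^2}.
\]
Under \eqref{eq:good} we have $2\tau\le\epsilon\ip{\mathbf a}v/\|v\|$, so $\ip{\mathbf a}w\le2\tau$ implies $f_\sigma(z)=t\one$. By a union bound, with probability at least $3/4-o(1)$, condition \eqref{eq:good} holds and the run with $f$ also returns $\hat\theta^0$.

Project $\hat\theta^0$ onto $I^n$, which cannot increase its error. The terms $(\hat\theta_i^0-\vartheta_i)^2$ are then bounded and conditionally independent, with conditional means at least $\Var(\vartheta_i\mid Y_i)$. By \eqref{eq:prior1} and Hoeffding's inequality, their sum is at least $\gamma n/4=c_1^2n$ with probability $1-o(1)$. All the $o(1)$ terms are uniform in the procedure and in $\epsilon$. Averaging over $\vartheta$, we find one value satisfying \eqref{eq:good} for which (ii) holds.
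\end{proof}

\subsubsection{Proofs of Lemmas \ref{lem:law} and \ref{lem:renyi}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:law}]
Consider the reference run in which every $Z_i^j$ is drawn from $Q_{\tau_i^j}$ without a tilt. In that run, the guesses and simulated samples are independent of $Y$ and the labels. Up to the draw of $Z^k$, the density of the actual run relative to the reference run is
\[
\prod_{i=1}^n\prod_{j=k}^{J-1}\Big[1+\one_{\{\ell_i=j\}}\frac2{\sigma_*}g(t_i^j,Y_i)\,\psi_{\tau_i^j}(Z_i^j)\Big].
\]
For each $i$, at most one factor differs from $1$. Also $\PP(\ell_i=j)\cdot2/\sigma_*=1/\sigma_j$. Integrating out $Y$ and the labels therefore leaves the density
\[
\prod_{i=1}^n\Big[1+\sum_{j=k}^{J-1}\frac{m(t_i^j,\theta_i)}{\sigma_j}\,\psi_{\tau_i^j}(Z_i^j)\Big].
\]
The density on $\mathcal F_k$ is the same expression without the terms $j=k$. Dividing the two gives the stated conditional law, with
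\[
e_i=\sum_{j=k+1}^{J-1}\frac{m(t_i^j,\theta_i)}{\sigma_j}\,\psi_{\tau_i^j}(Z_i^j),\qquad|e_i|\le\frac{2b\|g\|_\infty}{\sigma_*}\sum_{j\ge0}\frac1{(j+1)^2}\le e_*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:renyi}]
Let $Z\sim Q_\tau$ and $\xi=Z-B'(\tau)$. The laws $Q_\tau$ have a uniformly bounded exponential moment. We can therefore choose $b$ so that $\|\psi_\tau(Z)-\xi\|_{L^2}\le\zeta/4$ for all $\tau\in I$. The divergence equals $(\alpha-1)^{-1}\log\Psi(\delta,\delta')$, where
\[
\Psi(\delta,\delta')=\E\Big[(1+\delta'\psi_\tau(Z))^\alpha\exp\big\{-(\alpha-1)\big(\delta Z-B(\tau+\delta)+B(\tau)\big)\big\}\Big].
\]
On a fixed neighborhood of the origin, $|\delta'\psi_\tau|\le1/2$ and the third derivatives of $\Psi$ are bounded uniformly in $\tau\in I$. We have $\E\psi_\tau(Z)=\E\xi=0$, $\E\xi^2=B''(\tau)$ and $|\delta'|\le2|\delta|$. Taylor's theorem thus gives
\[
\Psi(\delta,\delta')=1+\frac{\alpha(\alpha-1)}2\,\E\big(\delta'\psi_\tau(Z)-\delta\xi\big)^2+O(|\delta|^3).
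\]
Moreover,
\[
\|\delta'\psi_\tau(Z)-\delta\xi\|_{L^2}\le|\delta'-\delta|\sqrt V+|\delta'|\zeta/4\le(r'\sqrt V+\zeta/2)|\delta|.
\]
Replacing $\zeta/2$ by $\zeta$ increases the square of the last bound by at least $3\zeta^2\delta^2/4$. This absorbs the remainder when $\delta_0$ is small. The inequality $\log\Psi\le\Psi-1$ completes the proof.
\end{proof}

\subsection{Proofs of Section \ref{sec:eff}}

\subsubsection{Proof of Theorem \ref{thm:lpn}}\label{app:lpn}

\begin{proof}
We prove both parts together, for large $n$. Choose $C_1$ so that $P_\theta(|Y|>C_1\log n)\le n^{-2}$ for all $\theta\in I$. In both parts, the support has $O(\log n)$ points in $[-C_1\log n,C_1\log n]$. Fix $0<M'\le\min\{M,\log2\}$ with $2M'C_1\le\gamma_0\beta/2$.

\textbf{Step 1: two priors.} In part (a), take $\pi_0,\pi_1$ on $[-M',M']$ from Proposition \ref{prop:index}(c).

In part (b), put $d=e^{M'}-1\le1$ and $N=\lceil3\log n/\log\log n\rceil$. Give the point $\log(1+jd/N)$ the weight $2^{1-N}\binom Nj$, for $0\le j\le N$. Let $\pi_0$ use the even indices and $\pi_1$ the odd ones. By the mean value theorem for finite differences, for every smooth $\phi$ there is $z\in[1,2]$ with
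\[
\Big|\int\phi(e^\theta)\,(\pi_0-\pi_1)(d\theta)\Big|=2^{1-N}(d/N)^N|\phi^{(N)}(z)|.
\]
Taking $\phi=\log$ shows that the means differ by at least $e^{-CN}=n^{-o(1)}$. Next let $\phi(z)$ be the probability of a fixed set under the Poisson law with mean $z$. Its $N$th derivative is the expected $N$th forward difference of an indicator, so $|\phi^{(N)}|\le2^N$. The two mixtures are therefore within $2N^{-N}=O(n^{-2})$ in total variation.

In either part, put $l=\lceil3\log_2n\rceil$. Discretizing the quantile functions gives tables $T_0,T_1:\F_2^l\to[-M',M']$, with rational entries of $O(\log n)$ bits, such that $T_b(U)$ is within $O(n^{-3})$ of $\pi_b$ in the Wasserstein-1 distance when $U$ is uniform. Write $\bar P_b=\E P_{T_b(U)}$. The map $\theta\mapsto P_\theta$ is Lipschitz in total variation. After exchanging the labels if necessary,
\begin{equation}\label{eq:tables}
\mathrm{TV}(\bar P_0,\bar P_1)=O(n^{-2}),\qquad\Delta:=\E T_1(U)-\E T_0(U)>0.
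\end{equation}
Here $\Delta$ is bounded below by a constant in (a), and $\Delta\ge n^{-o(1)}$ in (b).

\textbf{Step 2: the constraint.} Let $k=\lceil n^\beta\rceil$. There are an absolute constant $\kappa_0>0$ and a linear code $\mathrm{Enc}:\F_2^k\to\F_2^m$, with $m=O(k)$, that can be encoded in polynomial time and decoded in polynomial time from any $\kappa_0m$ errors \cite{Sp}.

Choose disjoint blocks $B_1,B_1',\dots,B_m,B_m'\subset\{1,\dots,n\}$ of size $w=\lfloor n/(2m)\rfloor$. For a key $x\in\F_2^k$, set
\[
b_i(x)=\begin{cases}\mathrm{Enc}(x)_j,&i\in B_j,\\ 1+\mathrm{Enc}(x)_j,&i\in B_j',\\ 0,&\text{otherwise.}\end{cases}
\]
Each $b_i$ is affine over $\F_2$. The string $\mathsf a$ lists $n$ affine maps $\mathsf a_i:\F_2^k\to\F_2^l$. Define $\theta^x\in I^n$ by
\[
\theta_i^x=T_{b_i(x)}(\mathsf a_i(x)).
\]
The vectors $\mathbf e_j=(\one_{B_j}-\one_{B_j'})/\sqrt{2w}$ are orthonormal. Put $\mu=\Delta\sqrt w/2$. Call $x$ \emph{good} if, for every $j$, the number $\ip{\mathbf e_j}{\theta^x}$ is at least $\mu$ when $\mathrm{Enc}(x)_j=1$ and at most $-\mu$ otherwise. Let
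\[
K_{\mathsf a}=\{0\}\cup\{s\theta^x:0\le s\le1,\ x\text{ good}\}.
\]
If $\mathsf a$ is uniform and $x$ is fixed, the values $\mathsf a_i(x)$ are independent and uniform. Then $\ip{\mathbf e_j}{\theta^x}$ has mean $\pm\Delta\sqrt{w/2}$, with the appropriate sign. By Hoeffding's inequality, $x$ is good with probability at least $1-me^{-c\Delta^2w}=1-o(1)$.

For $z\in\R^n$, let $\mathrm{Dec}(z)$ be the key decoded from the signs of the numbers $\ip{\mathbf e_j}z$. A decoding failure requires more than $\kappa_0m$ wrong signs. Hence, for good $x$ and $s\in[0,1]$,
\begin{equation}\label{eq:decode}
\mathrm{Dec}(s\theta^x+v)\ne x\quad\Longrightarrow\quad\Big(\sum_{j=1}^m\ip{\mathbf e_j}v^2\Big)^{1/2}\ge s\mu\sqrt{\kappa_0m}\ge c_3s\Delta\sqrt n,
\end{equation}
where $c_3=\sqrt{\kappa_0}/4$.

\textbf{Step 3: the Gaussian estimator.} Given $Z=s\theta^x+G$, compute $\hat x=\mathrm{Dec}(Z)$ and project $Z$ onto the segment from $0$ to $\theta^{\hat x}$. Let $\Gamma$ be the maximum of $|\ip G{\theta^{x'}}|/\|\theta^{x'}\|$ over all keys $x'$ with $\theta^{x'}\ne0$.

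If $\hat x=x$, or if the true parameter is $0$, the error is at most $\Gamma$. In all cases it is at most $2s\|\theta^x\|+\Gamma$. By \eqref{eq:decode}, the error is therefore bounded by
\[
\frac{2M}{c_3\Delta}\Big(\sum_{j=1}^m\ip{\mathbf e_j}G^2\Big)^{1/2}+\Gamma.
\]
This is an $O(1/\Delta)$-Lipschitz function of $G$ with mean $O(\sqrt k/\Delta)$. Gaussian concentration proves (i).

\textbf{Step 4: simulation from noisy parities.} Let $x$ be the secret in Assumption \ref{ass:lpn}, and put $\eta=k^{-\gamma_0}$. We show how to generate, up to total variation $o(1)$, a uniform string $\mathsf a$ together with $Y\sim P_{\theta^x}$.

A sample $(v,\ip vx+e)$ defines the affine function $x'\mapsto\ip v{x'}+(\ip vx+e)$, whose value at $x$ is $e$. From $nl$ samples we thus obtain affine maps $\alpha_i:\F_2^k\to\F_2^l$. Their linear parts are uniform and independent of the values $\alpha_i(x)$, which have law $\mathcal B=\mathrm{Bernoulli}(\eta)^{\otimes l}$.

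For $b\in\{0,1\}$ and a support point $y$, let $p^{y,b}$ be the probability vector on $\F_2^l$ proportional to $U\mapsto p_{T_b(U)}(y)$. If $|y|\le C_1\log n$, the ratio of its largest entry to its smallest entry is $O(n^{\gamma_0\beta/2})$. Convolution with $\mathcal B$ is inverted by convolution with the signed vector
\[
\Big(\frac{1-\eta}{1-2\eta},\,-\frac\eta{1-2\eta}\Big)^{\otimes l}.
\]
This vector has total mass one. Its negative part has mass $((1-2\eta)^{-l}-1)/2=O(n^{-\gamma_0\beta}\log n)$. For large $n$, convolving it with $p^{y,b}$ therefore gives a probability vector $\tilde p^{y,b}$, and $\tilde p^{y,b}*\mathcal B=p^{y,b}$.

Independently for each $i$, draw $Y_i\sim\bar P_0$, and abort if $|Y_i|>C_1\log n$. Draw $U^0\sim\tilde p^{Y_i,0}$ and $U^1\sim\tilde p^{Y_i,1}$, and set
\[
\mathsf a_i(x')=\alpha_i(x')+U^0+b_i(x')(U^0+U^1).
\]
This affine map can be computed without knowing $x$. Given $Y_i$, its value $\mathsf a_i(x)=\alpha_i(x)+U^{b_i(x)}$ has law $p^{Y_i,b_i(x)}$. Its linear part is uniform and independent of $(Y_i,\mathsf a_i(x))$.

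An affine map is determined by its linear part and its value at $x$. The target law of $(\mathsf a_i,Y_i)$ has exactly the description above, except that $Y_i\sim\bar P_{b_i(x)}$. By \eqref{eq:tables} and the choice of $C_1$, the total variation error over all coordinates is $O(1/n)$. The sampling tables have polynomially many entries. We store them as advice with polynomially many bits, which adds an error of $o(1)$.

\textbf{Step 5: conclusion.} Let $\hat\theta$ be a polynomial-time estimator. Apply it to the simulated pair, and output $\mathrm{Dec}(\hat\theta(\mathsf a,Y))$. This takes time polynomial in $k$. By \eqref{eq:decode}, it recovers $x$ whenever $x$ is good and $\|\hat\theta-\theta^x\|<c_3\Delta\sqrt n$. By Assumption \ref{ass:lpn}, that event has probability $o(1)$.

Consequently, for uniform $(\mathsf a,x)$ and $Y\sim P_{\theta^x}$, with probability $1-o(1)$ the key is good and the error is at least $c_3\Delta\sqrt n$. Some pair $(\mathsf a,x)$ with $x$ good then satisfies (ii).
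\end{proof}

\end{document}
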